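# Half a Nat per Step: What Zeroth-Order Riemannian Descent Can Reach on Fixed-Rank Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zeroth-order Riemannian gradient descent (ZO-RGD) trains a fixed-rank adapter by moving along one random tangent direction per step. The adapters it produces on large language models have almost equal singular values. In this paper, we ask which adapters any task can make ZO-RGD produce in $T$ steps. We first prove a finite-size bound showing that, for every loss, the spectrum is flat on average over the blocks until $T$ is comparable to the manifold dimension. We then determine the reachable sets of a large block. Up to an arbitrarily small relative error, a set of normalized adapters can be reached precisely when its share of the manifold's volume exceeds $e^{-T/2}$ on the exponential scale. The impossibility statement allows any loss and any line search under which the norm grows polynomially. It is matched by unmodified ZO-RGD on adaptively chosen linear losses. Sharp limits on the condition number and on the correlation with a target follow.

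**Index Terms**—Zeroth-order optimization, fixed-rank matrix manifold, low-rank adaptation, lower bounds, relative entropy.

## I. Introduction

Zeroth-order (ZO) methods fine-tune large language models (LLMs) with forward passes only [2]. Wang *et al.* [1] recently moved this approach to the manifold of rank-$r$ matrices. Their method, ZO-RGD, draws an isotropic tangent direction, multiplies it by a finite difference of the loss, and retracts by a truncated singular value decomposition (SVD).

One of their measurements is left unexplained. In 20 instrumented runs on OPT-13B and OPT-30B, the adapters had condition numbers of at most $1.07$ [1, Sec. IV-G]. Neither the objective nor the algorithm asks for equal singular values. This raises a question: *how much control does the task have over the adapter that ZO-RGD returns?*

The task chooses one real number per step, after the direction has been drawn. Counting bits does not settle the question, since that number has unlimited precision and affects all later tangent spaces. In this paper, we show that it is worth exactly half a nat. With the best possible scalars, $T$ steps are as good as the best of about $e^{T/2}$ adapters drawn blindly from the manifold.

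### A. Related Work

Analyses of Riemannian ZO methods bound the time to reach a stationary point [1], [5], [6], and oracle lower bounds concern worst-case objectives [7]. Neither describes the possible outputs of a given method. Nearly uniform adapter spectra also arise under gradient orthogonalization [12], which ZO-RGD does not use.

Two lines of work are closest to ours. The first studies search along isotropic random lines in $\mathbb R^d$. Jägersküpper [3] showed that halving the distance to a point takes $\Omega(d)$ steps under any line search. Jebalia, Auger, and Liardet [4] found the optimal log-linear rate of the $(1+1)$ evolution strategy. These results concern a single target point in flat space.

The second is online balancing of Gaussian vectors, where the scalars are signs. Fiedler, Jackson, Lacker, and Niles-Weed [8] identified the limiting $\ell^\infty$ discrepancy as the value of a stochastic control problem, and Jo and Lee [9] extended this beyond Gaussian inputs. See [10] for a related offline problem. In [8], an entropy relaxation gives a one-sided bound on the value. We show that with real scalars the entropy bound is exact, for arbitrary target sets and through a nonlinear retraction. Our construction shares with [8] the use of a Föllmer drift and of a coupling between the discrete rule and a Brownian motion.

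Finally, Gan and Isola [11] compare blind guessing with iterative LLM post-training experimentally.

### B. Contributions

1) We prove a flatness bound with explicit constants for multi-block ZO-RGD. It holds for every loss and every learning rate (Theorem 1).

2) We characterize the sets that one block can reach in $T$ steps, with matching constants in both directions (Theorem 2). No smoothness of the loss or lower bound on the singular values is assumed.

3) We deduce an equivalence with blind guessing and two closed-form limits. The largest reachable condition number $\kappa$ of an $m\times n$ block solves $\kappa+\kappa^{-1}=2e^{T/(2(m+n))}$. The largest reachable correlation with a square rank-$r$ target of flat spectrum is $1-e^{-T/d}$, where $d$ is the manifold dimension.

### C. Organization and Notation

Section II sets up the problem, Section III states the results, and Section IV evaluates them at LLM sizes. Section V concludes, and the Appendix proves Theorem 2.

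We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\bar X=X/\|X\|$. A rank-$r$ matrix has singular values $\sigma_1\ge\dots\ge\sigma_r$ and condition number $\kappa=\sigma_1/\sigma_r$. A *frame* is a matrix with $r$ orthonormal columns. Throughout, $m,n\ge2r$ and
$$m'=m-r,\qquad n'=n-r,\qquad p=m+n-r,\qquad d=rp .$$
The abbreviation w.h.p. means with probability tending to one, and $\tilde O$ hides powers of $\log p$.

## II. Problem Formulation

### A. ZO-RGD and Scalar Rules

Write the iterate as $X_t=U_tS_tV_t^\top$, with frames $U_t,V_t$ and an invertible $r\times r$ core $S_t$. As in [1], $S_0=\sigma_{\rm init}I$, and $U_0,V_0$ are independent uniform frames.

Let $\mathcal F_t$ be the past. Let $Z_t=(M_t,C_t,B_t)$ consist of standard Gaussian matrices of sizes $r\times r$, $m\times r$, and $n\times r$, independent of each other and of $\mathcal F_t$. Put $C_t^\perp=(I-U_tU_t^\top)C_t$ and $B_t^\perp=(I-V_tV_t^\top)B_t$. Then
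$$\widehat Z_t=U_tM_tV_t^\top+C_t^\perp V_t^\top+U_t(B_t^\perp)^\top$$
is a standard Gaussian vector in the $d$-dimensional tangent space. With $\mathcal H_r$ the rank-$r$ truncated SVD, we study
$$X_{t+1}=\mathcal H_r(X_t+s_t\widehat Z_t).\tag{1}$$

A *scalar rule* is any sequence of $\mathcal F_{t+1}$-measurable real numbers $s_t$. It may use the past, the current direction, and outside randomness. ZO-RGD is the rule
$$s_t=-\eta\,\hat s_t\sqrt{mn}\,/\,\|\widehat Z_t\|,\tag{2}$$
where $\eta$ is the learning rate and $\hat s_t$ is the finite difference of the minibatch loss. Exact line search is another scalar rule. So is each block of a multi-block run of ZO-RGD or of its smoothed variant ZO-RGD-S [1].

### B. Volume on the Fixed-Rank Manifold

Let $\mathcal S$ be the set of rank-$r$ matrices of unit norm. For $\mathcal A\subset\mathcal S$, let $\mathcal A^\delta$ be its $\delta$-neighborhood in $\mathcal S$. Define
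$$J(X)=-\frac12\sum_{i=1}^r\log\frac{r\,\sigma_i(X)^2}{\|X\|^2}\ \ge 0,$$
a logarithmic form of Mauchly's sphericity statistic [13]. Replacing $\sigma_1^2$ and $\sigma_r^2$ by their mean preserves the norm and lowers $J$ by $\log((\kappa+\kappa^{-1})/2)$. Hence
$$J(X)\ge\log\frac{\kappa(X)+\kappa(X)^{-1}}2,\tag{3}$$
with equality when the other squared singular values equal that mean.

For an invertible $r\times r$ matrix $S$ of unit norm, let $\pi_S$ be the law of $USV^\top$ with independent uniform frames. Let $\mu$ be the normalized Riemannian volume of $\mathcal S$. By the Jacobian of the SVD [19], $\mu$ is the mixture of the laws $\pi_{\operatorname{diag}\sigma}$ in which the positive unit vector $\sigma$ has density proportional to
$$e^{-(p-r)J(\sigma)}\prod_{i<j}|\sigma_i^2-\sigma_j^2|.\tag{4}$$

Fix $r$, and consider a ball of radius $1/p$ around a vector $\sigma$ of bounded condition number. On this ball $pJ$ varies by $O(1)$, and the product in (4) has integral at least $p^{-O(1)}$. In particular, the normalizing constant of (4) lies between $p^{-O(1)}$ and $O(1)$. It follows that
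$$\mu(\mathcal A)\le p^{O(1)}\sup_S e^{-(p-r)J(S)}\pi_S(\mathcal A),\tag{5}$$
and, for bounded $\kappa(S)$ and $p>2/\delta$, that
$$\mu(\mathcal A^\delta)\ge p^{-O(1)}e^{-pJ(S)}\pi_S(\mathcal A^{\delta/2}).\tag{6}$$

## III. Theoretical Results

### A. Flat Spectra for Every Loss

Drop the index $t$, and take polar decompositions $C^\perp=Q_CR_C$ and $B^\perp=Q_BR_B$. Then
$$X+s\widehat Z=[U\ \ Q_C]\,K\,[V\ \ Q_B]^\top,\qquad K=\begin{bmatrix}S+sM&sR_B\\ sR_C&0\end{bmatrix}.\tag{7}$$
Since $R_C$ is almost surely invertible, the iterates keep rank $r$. Define
$$\psi_s(\sigma)=\tfrac12\sqrt{\sigma^2+s^2(\sqrt{m'}+\sqrt{n'})^2}+\tfrac12\sqrt{\sigma^2+s^2(\sqrt{m'}-\sqrt{n'})^2}.$$

**Proposition 1** (A step of any size). *Rotate the frames so that $S=\operatorname{diag}(\sigma_i(X))$, and let $X_+=\mathcal H_r(X+s\widehat Z)$. For all $\rho_1\ge\dots\ge\rho_r\ge0$,*
$$\sum_i\big(\sigma_i(X_+)-\psi_s(\rho_i)\big)^2\le\|S+sM-\operatorname{diag}\rho\|^2+s^2\|R_C-\sqrt{m'}I\|^2+s^2\|R_B-\sqrt{n'}I\|^2 .$$
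*Moreover, $\sigma^2+s^2\max(m',n')\le\psi_s(\sigma)^2\le\sigma^2+s^2(m'+n')$.*

*Proof.* The matrix $\begin{bmatrix}\sigma&s\sqrt{n'}\\ s\sqrt{m'}&0\end{bmatrix}$ has largest singular value $\psi_s(\sigma)$. Comparison with its row, column, and Frobenius norms gives the second claim. Its other singular value is at most $|s|\min(\sqrt{m'},\sqrt{n'})\le\psi_s(0)$. The direct sum of these matrices over $\sigma=\rho_i$ therefore has leading singular values $\psi_s(\rho_i)$. Compare it with $K$ by Mirsky's inequality $\sum_i(\sigma_i(K)-\sigma_i(K'))^2\le\|K-K'\|^2$ [17]. ∎

Now let $N$ blocks $X_{t,\ell}$, of sizes $m_\ell\times n_\ell$ and ranks $r_\ell$, follow (1)–(2) with independent directions and a shared scalar $\hat s_t$, as in [1]. Put $q_\ell=\max(m_\ell,n_\ell)-r_\ell$ and $q=\sum_\ell r_\ell q_\ell$. Since $r_\ell q_\ell\ge d_\ell/3$, the number $q$ is at least a third of the total manifold dimension.

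**Theorem 1** (Loss-independent flatness). *For any $\mathcal F_{t+1}$-measurable scalars $\hat s_t$, there are random levels $\rho_\ell$ such that*
$$\mathbb E\sqrt{\frac1q\sum_{\ell}q_\ell\sum_{i=1}^{r_\ell}\Big(\frac{\sigma_i(X_{T,\ell})}{\rho_\ell}-1\Big)^2}\ \le\ \frac{\sqrt T+\sqrt{\sum_\ell(3r_\ell^2+2r_\ell)}+\sqrt{3\log T}}{\sqrt q}.\tag{8}$$
*Here $\rho_\ell^2-\sigma_{\rm init}^2$ lies between $1/3$ and $1$ times $(m_\ell n_\ell/r_\ell)\,\eta^2\sum_{t<T}\hat s_t^2$.*

*Proof.* Divide block $\ell$ by $\sqrt{m_\ell n_\ell/d_\ell}$. Each block then moves by $s_t=-\eta\hat s_t$ times a direction that is uniform on the tangent sphere of radius $\sqrt{d_\ell}$. In this proof, $M,R_C,R_B$ refer to that direction.

Start $\rho_{0,\ell}$ at the common initial singular value, and set $\rho_{t+1,\ell}=\psi_{s_t}(\rho_{t,\ell})$. The stated range of $\rho_\ell$ follows from Proposition 1 after undoing the scaling. Let $D_t^2=\sum_{\ell,i}(\sigma_i(X_{t,\ell})-\rho_{t,\ell})^2$. Proposition 1 gives
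$$D_{t+1}^2\le D_t^2+2s_tD_t\zeta_t+s_t^2e_t^2,$$
where
$$\zeta_t=D_t^{-1}\sum_\ell\langle S_{t,\ell}-\rho_{t,\ell}I,M_{t,\ell}\rangle,\qquad e_t^2=\sum_\ell\big(\|M\|^2+\|R_C-\sqrt{m'}I\|^2+\|R_B-\sqrt{n'}I\|^2\big),$$
and $\zeta_t=0$ if $D_t=0$. Induction and the Cauchy–Schwarz inequality yield
$$D_T\le\sum_t|s_t\zeta_t|+\Big(\sum_ts_t^2e_t^2\Big)^{1/2}\le\Big(\sum_ts_t^2\Big)^{1/2}\Big[\Big(\sum_t\zeta_t^2\Big)^{1/2}+\max_te_t\Big].$$
Since $\rho_{T,\ell}^2\ge q_\ell\sum_ts_t^2$, it remains to bound the mean of the bracket. The joint direction has identity covariance, so $\mathbb E\zeta_t^2\le1$.

One block contributes $d+r(m'+n')-2(\sqrt{m'}\operatorname{tr}R_C+\sqrt{n'}\operatorname{tr}R_B)$ to $e_t^2$. The traces are homogeneous of degree one in the direction, and $\mathbb E\|\widehat Z\|\le\sqrt d$. The mean contribution is thus at most its value for a Gaussian direction. In the Gaussian case,
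$$\mathbb E\|R_C-\sqrt{m'}I\|^2\le\mathbb E\|R_C^2-m'I\|^2/m'=r(r+1).$$
Hence $\mathbb Ee_t^2\le\sum_\ell(3r_\ell^2+2r_\ell)$.

Finally, $e_t$ is the distance from the joint direction to the set where every $M$ vanishes and every $C^\perp/\sqrt{m'}$ and $B^\perp/\sqrt{n'}$ is a frame. A 1-Lipschitz function on this product of spheres is sub-Gaussian with variance proxy $\max_\ell d_\ell/(d_\ell-1)\le3/2$, by the tensorized logarithmic Sobolev inequality [18]. So $\mathbb E\max_te_t\le\mathbb Ee_0+\sqrt{3\log T}$. ∎

### B. The Reachable Sets

We return to one block and let $p\to\infty$. The horizon, the rule, and the target set may all depend on $p$.

**Assumption 1** (Proportional regime). The rank $r$ is fixed. For a constant $c_1$, $\min(m,n)\ge p/c_1$ and $T\le c_1p$.

**Assumption 2** (Polynomial growth). For a constant $c_2$, w.h.p. $\max_{t\le T}\|X_t\|\le p^{c_2}\|X_0\|$.

Truncation does not increase the norm. ZO-RGD therefore satisfies Assumption 2 whenever $\eta|\hat s_t|/\sigma_{\rm init}$ is polynomially bounded. Steps much longer than the iterate itself are allowed.

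**Theorem 2** (Half a nat per step). *Let Assumption 1 hold, fix $\delta>0$, and let $\mathcal A\subset\mathcal S$ be a Borel set.*

*(i) If $\mu(\mathcal A^\delta)\le e^{-T/2-\delta d}$, then under every scalar rule satisfying Assumption 2, w.h.p. $\bar X_t\notin\mathcal A$ for all $t\le T$.*

*(ii) If $\mu(\mathcal A)\ge e^{-T/2+\delta d}$, then under some scalar rule satisfying Assumption 2, w.h.p. $\bar X_T\in\mathcal A^\delta$. This rule is ZO-RGD, with any fixed learning rate, on linear minibatch losses that are conditionally independent of the current search direction given the past.*

*Proof.* See the Appendix. ∎

Thus the number of steps needed to reach a set is $2\log(1/\text{volume})$, up to $O(\delta d)$ steps and a $\delta$-enlargement of the set. The enlargement in (i) is necessary, because a line search can land exactly on a hypersurface.

### C. Consequences

Assumption 1 remains in force, and all rules satisfy Assumption 2.

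**Corollary 1** (Equivalence with blind guessing). *Let $\varphi:\mathcal S\to\mathbb R$ be 1-Lipschitz, and let $\varphi_k$ be its minimum over $\lceil e^k\rceil$ independent samples from $\mu$. Fix $\delta>0$. Every rule has $\varphi(\bar X_T)\ge\varphi_{T/2+\delta d}-\delta$ w.h.p. If $T\ge2\delta d$, some rule has $\varphi(\bar X_T)\le\varphi_{T/2-\delta d}+\delta$ w.h.p.*

*Proof.* Choose $z$ with $\mu(\varphi<z)\le e^{-T/2-\delta d/2}\le\mu(\varphi\le z)$. Then $\varphi_{T/2+\delta d}\le z$ w.h.p. Apply Theorem 2(i) with $\delta/2$ to $\{\varphi<z-\delta\}$.

For the second claim, choose $z$ at level $e^{-T/2+\delta d/2}$ instead. A union bound gives $\varphi_{T/2-\delta d}\ge z$ w.h.p. Apply Theorem 2(ii) with $\delta/2$ to $\{\varphi\le z\}$. ∎

Call $z_\star$ the *largest reachable value* of a statistic if every rule keeps it below $z_\star+o_P(1)$, while each $z<z_\star$ is exceeded w.h.p. under some rule.

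**Corollary 2** (Condition number). *If $r\ge2$ and $T/(m+n)\to\theta>0$, the largest reachable value of $\kappa(X_T)$ is $e^{\theta/2}+\sqrt{e^\theta-1}$.*

*Proof.* By (3), (4), and Laplace's method, $p^{-1}\log\mu(\kappa\ge z)\to-\log((z+z^{-1})/2)$ for $z\ge1$. The function $1/\kappa$ is $2\sqrt r$-Lipschitz on $\mathcal S$. Theorem 2, applied to its sublevel sets, places the threshold at $(z+z^{-1})/2=e^{\theta/2}$. ∎

**Corollary 3** (Correlation with a target). *Let $m=n$ and $X_\star=U_\star V_\star^\top/\sqrt r$ for fixed frames $U_\star,V_\star$. If $T/d\to\theta>0$, the largest reachable value of $\langle\bar X_T,X_\star\rangle$ is $1-e^{-\theta}$.*

*Proof.* Write a sample from $\mu$ as $U\operatorname{diag}(\sigma)V^\top$. The matrices $O=U_\star^\top U$ and $O'=V_\star^\top V$ are independent of each other and of $\sigma$. Each has density proportional to $\det(I-O^\top O)^{(n-2r-1)/2}$ on the contractions [21]. At speed $p$, the triple $(\sigma,O,O')$ thus has rate function
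$$\mathcal I=J(\sigma)-\tfrac14\log\det(I-O^\top O)-\tfrac14\log\det(I-O'^\top O').$$
Let $o_i,o_i'$ be the columns, $w_i=\sqrt r\sigma_i$, and $z_i=(\|o_i\|^2+\|o_i'\|^2)/2$. Correlation at least $z\in(0,1)$ forces $r^{-1}\sum_iw_iz_i\ge z$, and always $r^{-1}\sum_iw_i\le1$. The Hadamard and arithmetic–geometric mean inequalities give
$$\mathcal I\ge-\tfrac12\sum_i\log w_i-\tfrac12\sum_i\log\big(w_i(1-z_i)\big)\ge-\tfrac r2\log(1-z).$$
Equality holds at $w_i=1$ and $O=O'=\sqrt z\,I$. Hence $\mu(\langle X,X_\star\rangle\ge z)=(1-z)^{d/2}e^{o(d)}$, and Theorem 2 applies. ∎

For comparison, an optimal random line search in $\mathbb R^d$ multiplies the squared sine of the angle to the target by $1-\mathrm{Beta}(\frac12,\frac{d-2}2)$ at each step. It reaches absolute correlation $\sqrt{1-e^{-\theta}}$. The fixed-rank manifold gives only the square of this value, although its dimension is the same.

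## IV. Numerical Implications

### A. Values at LLM Sizes

We evaluate the formulas at the sizes used in [1]. No new experiments are reported.

*All blocks.* OPT-13B has 40 layers, each with four $5120\times5120$ and two $5120\times20480$ matrices, and it has two embedding matrices. With $r=4$ and $T=20{,}000$, we have $q\approx1.0\times10^7$, and the right side of (8) is below $0.084$. So no task can move the singular values from their blockwise levels by more than $8.4\%$ in expected weighted root mean square. A flat spectrum at this budget is therefore no evidence that the task needs all $r$ directions.

*One block.* Suppose all $20{,}000$ scalars serve a single $5120\times5120$ block. The limit in Corollary 2 is then about $5.1$, at every fixed rank $r\ge2$. The limit in Corollary 3 is about $0.39$ at $r=4$.

### B. Discussion

*Limitations.* Theorem 1 bounds an average over blocks. It explains the order of the deviations in [1], but it does not imply the observed maximum of $1.07$. Theorem 2 is asymptotic and resolves adapters only to a fixed relative accuracy, whereas an LLM loss may respond to much smaller changes. The losses in Theorem 2(ii) depend on the history and need not be efficiently computable. We do not claim that one fixed loss with independent minibatches attains the threshold.

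## V. Conclusion

A task steers ZO-RGD through one scalar per step, and each scalar buys half a nat of volume on the fixed-rank manifold. This rate determines the reachable sets, including the sharp limits on conditioning and on alignment with a target. When the number of steps is far below the total manifold dimension, the spectrum is nearly flat on average for every loss.

## Appendix: Proof of the Half-Nat Law

Constants may depend on $r,c_1,c_2,\delta$. We choose the frames so that $U_t^\top U_{t+1}$ and $V_t^\top V_{t+1}$ are symmetric positive semidefinite. Every statement about $U$ has a counterpart for $V$, with $(m,C,S)$ replaced by $(n,B,S^\top)$. Superscripts $M,C,B$ denote the components of a triple.

Define the relative step $x_t=\sqrt p\,s_t/\|X_t\|$, and let $y_t=\min(|x_t|,1)$. Step $t$ is *short* if $|x_t|\le p^{-1/4}$ and *long* otherwise.

Let $\mathcal G$ be the event that $\sum_{t<T}\|M_t\|^2\le2r^2c_1p$ and that $\|M\|$, $\|R_C-\sqrt{m'}I\|$, and $\|R_B-\sqrt{n'}I\|$ are at most $\log p$ at all steps. By Gaussian concentration, $\mathcal G$ holds w.h.p.

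### Technical Lemmas

**Lemma 1** (Expansion of the retraction). *For each $\kappa_0$ there is $c>0$ such that, on $\mathcal G$ and for large $p$, if $\kappa(X_t)\le\kappa_0$ and $|x_t|\le c$, then*
$$S_{t+1}=S_t+s_tM_t+\tfrac12s_t^2p\,S_t^{-\top}+\|S_t\|\,\varrho_t,\tag{9}$$
$$U_{t+1}=U_t-\tfrac12s_t^2m\,U_tS_t^{-\top}S_t^{-1}+s_tC_t^\perp S_t^{-1}+\varrho'_t,\tag{10}$$
*with $\|\varrho_t\|+\|\varrho_t'\|=O(|x_t|^3)+\tilde O(p^{-1/2}x_t^2)$.*

*Proof.* Scale to $\|S\|=1$. We work with the $2r\times2r$ matrix $K$ in (7), so that constants do not depend on $p$. Put $S'=S+sM$, $F=sR_CS'^{-1}$, and $F'=sR_BS'^{-\top}$. The orthographic retraction [20]
$$K'=\begin{bmatrix}I\\F\end{bmatrix}S'\begin{bmatrix}I\\F'\end{bmatrix}^\top$$
has rank $r$. It differs from $K$ only in the lower right block, by $O(x^2)$. This difference is normal to the manifold at $\operatorname{diag}(S',0)$, so its tangent component at $K'$ is $O(|x|^3)$.

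Near $K'$ the map $\mathcal H_r$ is smooth, and its derivative at $K'$ is the tangent projection. Hence $\mathcal H_r(K)=K'+O(|x|^3)$. Our factors depend smoothly on the matrix, so up to $O(|x|^3)$,
$$U_{t+1}=(U+Q_CF)(I+F^\top F)^{-1/2},\qquad S_{t+1}=(I+F^\top F)^{1/2}S'(I+F'^\top F')^{1/2}.$$
Expand, using $s^2R_C^2=s^2mI+\tilde O(p^{-1/2}x^2)$, $S'=S+\tilde O(p^{-1/2}|x|)$, and $m+n=p+r$. ∎

**Lemma 2** (Norm and spectrum along a run). *Put $E_t=\|S_t\|\nabla J(S_t)$. Under Assumptions 1 and 2 there is a constant $\kappa_0$ such that, w.h.p., $\kappa(X_t)\le\kappa_0$ for all $t\le T$, $\sum_ty_t^2=\tilde O(1)$, and*
$$pJ(X_T)\le\sum_{t\ \mathrm{short}}\Big(\sqrt p\,x_t\langle E_t,M_t\rangle-\tfrac12px_t^2\|E_t\|^2\Big)+\tilde O(p^{3/4}).\tag{11}$$

*Proof.* Take $\kappa_0=2\exp(r^2c_1+1)$. Work on $\mathcal G$ and on the event in Assumption 2, and consider a step with $\kappa(X_t)\le\kappa_0$.

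*Short step.* We have $\nabla J(S)=rS/\|S\|^2-S^{-\top}$ and $\langle\nabla J,S\rangle=0$. Therefore
$$\langle\nabla J,S^{-\top}\rangle=-\|\nabla J\|^2 .$$
By (9), the increment of $pJ$ equals the summand in (11) up to $\tilde O(p^{3/4}x_t^2)$. The increment of $\log\|X\|^2$ is
$$2p^{-1/2}x_t\langle\bar S_t,M_t\rangle+rx_t^2+\tilde O(p^{-1/4}x_t^2)\ \ge\ x_t^2/5-\tilde O(1/p).$$

*Long step.* Proposition 1 with $\rho_i=\sigma_i=\sigma_i(X_t)$ gives $\psi_s(\sigma_i)^2\ge\sigma_i^2+x_t^2\|X_t\|^2/3$ and
$$\sigma_i(X_{t+1})=\psi_s(\sigma_i)\big(1+\tilde O(p^{-1/2}y_t)\big).$$
Here $p^{-1/2}y_t\le p^{-1/4}y_t^2$. So $\log\|X\|^2$ increases by at least $y_t^2/5$.

Both $\psi_s(\sigma)$ and $\sigma/\psi_s(\sigma)$ increase with $\sigma$. Writing AM and GM for means over $i$, Chebyshev's sum inequality gives
$$\mathrm{AM}(\sigma^2)\ge\mathrm{AM}(\psi_s^2)\,\mathrm{AM}(\sigma^2/\psi_s^2)\ge\mathrm{AM}(\psi_s^2)\,\mathrm{GM}(\sigma^2)/\mathrm{GM}(\psi_s^2).$$
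This says that $J(\psi_s(\sigma))\le J(\sigma)$. So $pJ$ increases by at most $\tilde O(p^{3/4}y_t^2)$.

*Induction.* Suppose $\kappa(X_j)\le\kappa_0$ for all $j<t$. Summing the norm increments gives $\sum_{j<t}y_j^2=\tilde O(1)$. Since $J(X_0)=0$, (11) then holds at time $t$. Each summand is at most $\|M_j\|^2/2$, so $J(X_t)\le r^2c_1+1$ for large $p$. By (3), $\kappa(X_t)\le\kappa_0$. ∎

The next lemma trades a scalar chosen after seeing the direction for a mean shift of the direction. The shift has mean square at most one, which is the source of the half nat.

**Lemma 3** (Decoupling). *Let $Z$ be a standard Gaussian vector. Let $\omega$ be a random variable with finitely many values, let $\nu(\omega)$ be the probability of the value taken, and let $\hat x$ be a real function of $\omega$. On an extended probability space there are a standard Gaussian $Z'$ independent of $\omega$ and a vector $b=b(\omega)$ such that $D=Z-Z'-b$ satisfies*
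$$\mathbb E\|b\|^2\le1,\qquad\mathbb E\|b\|^4\le3,\qquad\mathbb E[\hat xD]=0,\qquad\mathbb E[\|D\|^2\mid\omega]\le2\log\frac1{\nu(\omega)}.$$

*Proof.* Talagrand's inequality [14] states that $W_2(\cdot,\gamma)^2\le2\,\mathrm{KL}(\cdot\,\|\,\gamma)$ for the standard Gaussian law $\gamma$. Given $\omega$, the law of $Z$ has density at most $1/\nu(\omega)$ with respect to $\gamma$. It can thus be coupled to some $Z'$ of conditional law $\gamma$ with $\mathbb E[\|Z-Z'\|^2\mid\omega]\le2\log(1/\nu(\omega))$.

Let $e$ be a unit vector whose span contains $\mathbb E[\hat xZ]$, and put $b=\mathbb E[\langle Z,e\rangle\mid\omega]\,e$. Jensen's inequality gives the two moment bounds. Also $\mathbb E[\hat xb]=\mathbb E[\hat xZ]$ and $\mathbb E[\hat xZ']=0$. Finally, $b$ is an orthogonal projection of $\mathbb E[Z-Z'\mid\omega]$, so subtracting it does not increase the conditional second moment. ∎

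### Proof of Theorem 2(i)

We decouple the scalars from the directions, express the final frames as Gaussian sums with few possible coefficient patterns, and change measure.

By freezing the run when it hits $\mathcal A$, it suffices to treat $\bar X_T$. The components $U_t^\top C_t$ and $V_t^\top B_t$ do not enter $\widehat Z_t$, so we may resample them independently of the entire run. We also realize $U_0,V_0$ as the polar factors of standard Gaussian matrices $C_{-1},B_{-1}$.

**Step 1: Decoupling.** At a short step, let $\omega_t=\hat x_t$ be $x_t$ rounded toward zero to a multiple of $p^{-3}$. At a long step, let $\omega_t$ be a special symbol and $\hat x_t=0$. There are at most $p^3$ values.

Apply Lemma 3 to $(Z_t,\omega_t)$ conditionally on $\mathcal F_t$, with measurably chosen couplings and fresh randomness, and add $Z_t'$ to $\mathcal F_{t+1}$. Write
$$Z_t^*=Z'_t+b_t=(M_t^*,C_t^*,B_t^*),\qquad D_t=Z_t-Z_t^*.$$
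Then $\mathbb E\|D_t\|^2\le6\log p$, because $\omega_t$ has conditional entropy at most $3\log p$.

Put $\Lambda_t=\sqrt{m/p}\,\|S_t\|S_t^{-1}$, and reset $\Lambda_t$ and $E_t$ to zero if $\kappa(X_t)>\kappa_0$. Both are then bounded and $\mathcal F_t$-measurable. The sums of $\hat x_tD_t^C\Lambda_t$ and of $\hat x_t\langle E_t,D_t^M\rangle$ are martingales with second moment $O(Tp^{-1/2}\log p)$. By Doob's inequality, w.h.p.
$$\max_k\Big\|\sum_{t<k}\hat x_tD_t^C\Lambda_t\Big\|\le p^{1/3},\qquad\Big|\sum_{t<T}\hat x_t\langle E_t,D_t^M\rangle\Big|\le p^{1/3}.\tag{12}$$

By Lemma 2, w.h.p. there are $\tilde O(\sqrt p)\le p^{3/5}$ long steps. If step $t$ is long with conditional probability $\nu$, then
$$\mathbb E[\|D_t\|^2\mathbf 1_{\rm long}\mid\mathcal F_t]\le2\nu\log(1/\nu)\le2\nu\log p+2/p.$$
The sum of $\|D_t\|^2$ over the first $p^{3/5}$ long steps thus has mean $\tilde O(p^{3/5})$. Hence
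$$\sum_{t\ \rm long}\|D_t\|^2=o_P(p).\tag{13}$$

**Step 2: The spectrum.** Define
$$L=\exp\sum_{t<T}\Big(\sqrt p\,\hat x_t\langle E_t,M_t^*\rangle-\tfrac12p\hat x_t^2\|E_t\|^2\Big).$$
By (11) and (12), w.h.p.
$$\log L\ge pJ(X_T)-o(p).\tag{14}$$

**Step 3: The frames.** By (7), $U_{t+1}=U_tP_t+Q_{C,t}P_t'$, where $P_t=U_t^\top U_{t+1}$ and $P_t^2+P_t'^\top P_t'=I$. Put $\Pi_t=P_t\cdots P_{T-1}$, $\Pi_T=I$, $\Gamma_t=P_t'\Pi_{t+1}$, and $\Gamma_{-1}=\Pi_0$. Unrolling and telescoping give
$$U_T=U_0\Gamma_{-1}+\sum_{t=0}^{T-1}Q_{C,t}\Gamma_t,\qquad\sum_{t=-1}^{T-1}\Gamma_t^\top\Gamma_t=I.$$

The Gaussian matrix $[C_{-1},\dots,C_{T-1}]$ has spectral norm $O(\sqrt p)$ w.h.p. On that event, simultaneously for all $r\times r$ matrices $\Delta_t$,
$$\Big\|\sum_tC_t\Delta_t\Big\|\le O(\sqrt p)\Big(\sum_t\|\Delta_t\|^2\Big)^{1/2}.\tag{15}$$
Now $Q_{C,t}=(C_t-U_tU_t^\top C_t)R_{C,t}^{-1}$. Given the run, the sum $\sum_tU_t(U_t^\top C_t)R_{C,t}^{-1}\Gamma_t$ is a centered Gaussian matrix, with second moment $O(1/p)$ on $\mathcal G$. Using (15) to replace $R_{C,t}^{-1}$ by $m^{-1/2}I$, we obtain
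$$U_T=m^{-1/2}\sum_{t=-1}^{T-1}C_t\Gamma_t+o_P(1).\tag{16}$$

The coefficients $\Gamma_t$ depend on the future. We show that a short record captures this dependence. Lemmas 1 and 2 give, w.h.p.,
$$\sum_t\|\Pi_{t+1}-\Pi_t\|\le\sum_t\|I-P_t\|=O\Big(\sum_ty_t^2\Big)=\tilde O(1).$$
At short steps they also give $P_t'=x_t\Lambda_t+\tilde O(p^{-1/2}|x_t|)$.

Store $\Pi_t$, with entries rounded to multiples of $p^{-3}$, at $t=0$ and whenever it has moved by $p^{-1/2}$ since it was last stored. This gives a step function $\hat\Pi$ with at most $p^{3/5}$ jumps, total variation $\tilde O(1)$, and uniform error $O(p^{-1/2})$. Let $\Gamma_t^\circ$ be the rounded $\Gamma_t$ at $t=-1$ and at long steps, and zero elsewhere. Then $\hat x_t\Lambda_t\hat\Pi_{t+1}+\Gamma_t^\circ$ approximates $\Gamma_t$ with total squared error $\tilde O(1/p)$, where the first term is read as zero at $t=-1$. Hence the matrices
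$$\hat\Gamma_t=(1-p^{-1/3})\big(\hat x_t\Lambda_t\hat\Pi_{t+1}+\Gamma_t^\circ\big)\tag{17}$$
satisfy, w.h.p.,
$$\sum_t\|\hat\Gamma_t-\Gamma_t\|^2=o(1),\qquad(1-3p^{-1/3})I\preceq\sum_t\hat\Gamma_t^\top\hat\Gamma_t\preceq I.\tag{18}$$

By (15), we may replace $\Gamma_t$ by $\hat\Gamma_t$ in (16). Next replace $C_t$ by $C_t^*$, with $C^*_{-1}=C_{-1}$. The short steps change the sum by $\tilde O(p^{1/3})$, by (12) and summation by parts against $\hat\Pi$. The long steps change it by $o_P(\sqrt p)$, by (13) and the Cauchy–Schwarz inequality. Therefore
$$U_T=m^{-1/2}\sum_{t=-1}^{T-1}C_t^*\hat\Gamma_t+o_P(1).\tag{19}$$

The *record* of the run consists of $(\hat\Pi,\Gamma^\circ)$, their counterparts for $V$, and the nearest point $\hat S$ to $\bar S_T$ in a fixed $p^{-3}$-net, of polynomial size, of the unit-norm $r\times r$ matrices. W.h.p. it belongs to a deterministic list of $\exp(O(p^{3/5}\log p))=e^{o(p)}$ records, all with $\kappa(\hat S)\le2\kappa_0$.

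**Step 4: Change of measure.** Fix any record in the list, and define $\hat\Gamma_t$ by (17). It is now a function of $\mathcal F_t$ and $\omega_t$. Set it to zero from the first time that the running sum of $\hat\Gamma_t^\top\hat\Gamma_t$ would fail to be $\preceq I$. With a fresh standard Gaussian $C_T^*$, put
$$\hat\Gamma_T=\Big(I-\sum_{t<T}\hat\Gamma_t^\top\hat\Gamma_t\Big)^{1/2},\qquad G^C=\sum_{t=-1}^TC_t^*\hat\Gamma_t .$$
Define $G^B$ in the same way. Let $Y=\hat U\hat S\hat V^\top$, where $\hat U,\hat V$ are the polar factors of $G^C,G^B$. For the true record, (18) and (19) give $\|Y-\bar X_T\|=o_P(1)$.

Define a probability measure $\mathbb Q$ by
$$\frac{d\mathbb Q}{d\mathbb P}=\exp\sum_{t<T}\Big(-\langle b_t,Z_t'\rangle-\tfrac12\|b_t\|^2\Big).$$
The moment bounds in Lemma 3 give $\sum_t\langle b_t,Z_t'\rangle=O_P(\sqrt T)$ and $\sum_t\|b_t\|^2\le T+O_P(\sqrt T)$. So, w.h.p. under $\mathbb P$,
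$$d\mathbb P/d\mathbb Q\le e^{T/2+o(p)}.\tag{20}$$

Under $\mathbb Q$, the triple $Z_t^*$ is standard Gaussian given $\mathcal F_t$ and $\omega_t$. For a fixed matrix $\Theta$, the factor $\exp(\mathrm i\langle\Theta,C_t^*\hat\Gamma_t\rangle+\frac12\|\Theta\hat\Gamma_t^\top\|^2)$ thus has conditional mean one. So do its counterpart for $B$ and the $t$-th factor of $L$, and the three are conditionally independent. Since $\sum_{t\le T}\|\Theta\hat\Gamma_t^\top\|^2=\|\Theta\|^2$ identically,
$$\mathbb E_{\mathbb Q}\big[L\,e^{\mathrm i\langle\Theta,G^C\rangle+\mathrm i\langle\Theta',G^B\rangle}\big]=e^{-(\|\Theta\|^2+\|\Theta'\|^2)/2}.$$
Under the probability measure $L\cdot\mathbb Q$, the pair $(G^C,G^B)$ is therefore exactly standard Gaussian, and $Y$ has law $\pi_{\hat S}$.

Outside an event of probability $o(1)$, $\bar X_T\in\mathcal A$ implies (20) and the existence of a listed record with $Y\in\mathcal A^{\delta/2}$ and, by (14), $L\ge e^{pJ(\hat S)-o(p)}$. Summing over records and applying (6),
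$$\mathbb P(\bar X_T\in\mathcal A)\le o(1)+e^{T/2+o(p)}\max_{\hat S}e^{-pJ(\hat S)}\pi_{\hat S}(\mathcal A^{\delta/2})\le o(1)+e^{T/2+o(p)}\mu(\mathcal A^\delta).$$
The right side tends to zero. ∎

### Proof of Theorem 2(ii)

We build a diffusion that ends near $\mathcal A$ and simulate it with a rule that spends one step per unit of drift energy.

By (5), there is a positive diagonal matrix $\Sigma_\star$ of unit norm with $J(\Sigma_\star)=O(1)$ and
$$2pJ(\Sigma_\star)+2\log\frac1{\pi_{\Sigma_\star}(\mathcal A)}\le T-2\delta d+O(\log p).\tag{21}$$
Fix a small constant $\alpha>0$. Error terms in $p$ may depend on $\alpha$. Bounds written as powers of $\alpha$ have constants independent of $\alpha$ and $p$.

**Step 1: A path for the core.** Put $k_i=r\sigma_i(\Sigma_\star)^2-1$. These numbers sum to zero, and $1+k_i$ is bounded away from zero. For $h\in[\alpha,1]$, define positive diagonal matrices $\Sigma(h)$ and a drift $A(h)$ by
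$$\Sigma_{ii}(h)^2=(1+\alpha)\Big(h+k_i\frac{h^2-\alpha^2}{1-\alpha^2}\Big),\qquad A=\frac{d\Sigma}{dh}-\frac12\Sigma^{-1}.$$
Then $\Sigma_{ii}(h)^2\asymp h$, $\Sigma(\alpha)\propto I$, and $\Sigma(1)\propto\Sigma_\star$. Since (1) is homogeneous, we may assume $S_0=\Sigma(\alpha)$.

We have $A_{ii}=(\alpha+2k_ih/(1-\alpha))/(2\Sigma_{ii})$. Thus $\operatorname{tr}(2\Sigma A)=r\alpha$, and $\|A\|$ is bounded away from zero for fixed $\alpha$. As $\alpha\to0$, uniformly in $p$,
$$\int_\alpha^1\|A\|^2dh\to\sum_i\int_0^1\frac{k_i^2h}{1+k_ih}\,dh=\sum_i\big(k_i-\log(1+k_i)\big)=2J(\Sigma_\star).\tag{22}$$

**Step 2: A diffusion for the frames.** Define the diagonal matrices
$$\Pi(h)=\exp\Big(-\frac m{2p}\int_h^1\Sigma^{-2}\Big),\qquad\Gamma=\sqrt{\frac mp}\,\Sigma^{-1}\Pi,\qquad\Omega(h)=\int_\alpha^h\Gamma^2=\Pi(h)^2-\Pi(\alpha)^2 .$$
Then $\Pi(\alpha)=O(\alpha^c)$ for a constant $c\in(0,\frac12]$.

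Let $W=(W^C,W^B)$ be a standard Brownian motion on $[\alpha,1]$, independent of $X_0$, and put $G(h)=\int_\alpha^hdW^C\,\Gamma$. The matrix $G(1)\Omega(1)^{-1/2}$ is standard Gaussian. Call its polar factor $\hat U$, and define $\hat V$ likewise.

Let $\mathcal B$ be the event that $\hat U\Sigma_\star\hat V^\top\in\mathcal A$ and that the singular values of these two Gaussian matrices lie within $\log p$ of $\sqrt m$ and $\sqrt n$, respectively. The polar factors are uniform and independent of the singular values. So $\mathcal B$ has probability $\nu\ge\pi_{\Sigma_\star}(\mathcal A)/2$. From now on, $W$ has its law conditioned on $\mathcal B$.

Föllmer's theorem [15], [16] provides an adapted drift $u$ and a Brownian motion $\beta$ with $dW=u\,dh+d\beta$ and
$$\log\frac1\nu=\int\langle u,d\beta\rangle+\frac12\int\|u\|^2dh\quad\text{a.s.},\qquad\mathbb E\int\|u\|^2dh=2\log\frac1\nu .$$
Since $\log(1/\nu)=O(p)$,
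$$\int_\alpha^1\|u\|^2dh=2\log\frac1\nu+O_P(\sqrt p).\tag{23}$$

The event $\mathcal B$ depends only on the two terminal matrices. Given them, $W$ is an ordinary Gaussian bridge, in which $(G(1)-G(h))(\Omega(1)-\Omega(h))^{-1}$ is a martingale and, multiplied by $\Gamma(h)$, is the drift of $W^C$. Projecting onto the past of $W$ gives $u^C=v\Gamma$ with the martingale
$$v(h)=\mathbb E\big[G(1)-G(h)\mid W_{[\alpha,h]}\big]\big(\Omega(1)-\Omega(h)\big)^{-1}.$$
Also $G(h)=G(1)\Phi+\Xi$, where $\Phi=\Omega(h)\Omega(1)^{-1}$ and $\Xi$ has independent $\mathcal N(0,\Phi(I-\Phi)\Omega(1))$ rows, independent of $G(1)$.

For $h\le1-\alpha/2$, this representation gives $\mathbb E\|v(h)\|^2=O(p)$. It also gives $\mathbb E\|G(h)^\top(G(1)-G(h))\|=\tilde O(\sqrt p)$. Indeed, the two leading terms $\pm m\Phi(I-\Phi)\Omega(1)$ cancel, because $G(1)^\top G(1)=m\Omega(1)+\tilde O(\sqrt p)$ on $\mathcal B$. Hence $\mathbb E\|G(h)^\top v(h)\|=\tilde O(\sqrt p)$.

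Define $\tilde U(h)=(U_0\Pi(\alpha)+m^{-1/2}G(h))\Pi(h)^{-1}$. It solves
$$d\tilde U=-\frac m{2p}\tilde U\Sigma^{-2}dh+p^{-1/2}(u^Cdh+d\beta^C)\Sigma^{-1},\qquad\tilde U(\alpha)=U_0.\tag{24}$$
Since $U_0$ is uniform and independent of $W$, $\mathbb E\|U_0^\top v(h)\|^2=O(1)$. Consequently,
$$\mathbb E\|\tilde U(h)^\top u^C(h)\|=\tilde O(1)\qquad(h\le1-\alpha/2).\tag{25}$$
The bridge representation also shows that, w.h.p.,
$$\|\tilde U(1-\alpha)-\hat U\|=O(\alpha^c).\tag{26}$$

**Step 3: The rule.** Append an independent $r\times r$ Brownian motion $\beta^M$ to $\beta$, and continue $\beta$ independently after time $1$. Let $\zeta_t$ be independent standard Gaussians, independent of $X_0$ and of these processes. Start at $h_0=\alpha$. While $h_t<1-\alpha$, set
$$w_t=\big(\sqrt p\,A(h_t),\ (I-U_tU_t^\top)u^C(h_t),\ (I-V_tV_t^\top)u^B(h_t)\big),\qquad e_t=\frac{w_t}{\|w_t\|},$$
$$\lambda_t=\frac{\zeta_t}{\|w_t\|},\qquad h_{t+1}=h_t+\lambda_t^2,\qquad s_t=\frac{\lambda_t}{\sqrt p},$$
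$$Z_t=\zeta_te_t+\lambda_t^{-1}\big(\Delta\beta_t-\langle\Delta\beta_t,e_t\rangle e_t\big),\qquad\Delta\beta_t=\beta(h_{t+1})-\beta(h_t).$$
Afterwards set $s_t=0$ and draw $Z_t$ afresh.

Let $\mathcal F_t$ be generated by $X_0$, the earlier $\zeta_j$ and $Z_j$, and the paths up to $h_t$. Given $\mathcal F_t$ and $\zeta_t$, the vector $\lambda_t^{-1}\Delta\beta_t$ is standard Gaussian. So $Z_t$ is standard Gaussian and independent of $\mathcal F_t$, and we have defined a scalar rule. With $\Delta h_t=\lambda_t^2$,
$$\sqrt p\,s_tZ_t=w_t\Delta h_t+\Delta\beta_t-\langle\Delta\beta_t,e_t\rangle e_t.\tag{27}$$

**Step 4: Counting steps.** Let $\tau$ be the smaller of $T$ and the first $t$ with $h_t\ge1-\alpha$. Since $\|w_t\|\ge\sqrt p\,\|A(h_t)\|$, w.h.p. $\max_{t<\tau}\Delta h_t=\tilde O(1/p)$.

For $h\in[h_t,h_{t+1})$, write $t(h)=t$. Doob's inequality and the orthogonality of martingale increments give
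$$\mathbb E\int_\alpha^{1-\alpha/2}\ \sup_{\max(\alpha,\,h-p^{-1/2})\le h'\le h}\|v(h)-v(h')\|^2\,dh\le16p^{-1/2}\,\mathbb E\|v(1-\alpha/2)\|^2=O(\sqrt p).$$
As $\Gamma$ is Lipschitz,
$$\int_\alpha^{h_\tau}\|u(h)-u(h_{t(h)})\|^2dh=o_P(p).\tag{28}$$
Combine this with (21)–(23). For $\alpha$ small enough, w.h.p.
$$\sum_{t<\tau}\zeta_t^2=\sum_{t<\tau}\|w_t\|^2\Delta h_t\le p\int\|A\|^2+\int\|u\|^2+o_P(p)\le T-\delta d.$$
But $\sum_{t<T}\zeta_t^2=T+o_P(p)$. Hence $\tau<T$ w.h.p., and $h_\tau=1-\alpha+o_P(1)$.

**Step 5: Tracking.** As long as $S_t$ stays in a small fixed neighborhood of $\Sigma(h_t)$, Lemma 1 applies with $x_t=\tilde O(p^{-1/2})$. By (9) and (27),
$$S_{t+1}=S_t+\big(A(h_t)+\tfrac12S_t^{-\top}+\tilde O(p^{-1/2})\big)\Delta h_t+p^{-1/2}\big(\Delta\beta_t^M-\langle\Delta\beta_t,e_t\rangle e_t^M\big).$$
The last terms sum to a martingale whose maximum is $O_P(p^{-1/2})$. The rest is an Euler scheme for the equation defining $A$. By Grönwall's inequality, w.h.p. $S_t$ never leaves the neighborhood, and
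$$\max_{t\le\tau}\|S_t-\Sigma(h_t)\|=o_P(1).\tag{29}$$

Now insert (27) into (10), sum over $t$, and subtract (24). The following contributions are $o_P(1)$, uniformly in time.

- The remainders in (10) sum to $\tilde O(p^{-1/2})$.
- The terms $p^{-1/2}(U_tU_t^\top\Delta\beta_t^C+\langle\Delta\beta_t,e_t\rangle e_t^C)S_t^{-1}$ involve only $r^2+1$ Brownian coordinates per step. They sum to a martingale of size $O_P(p^{-1/2})$.
- Replacing $S_t^{-1}$ by $\Sigma(h)^{-1}$ produces a martingale with quadratic variation $o_P(1)$ and a drift of size $o_P(1)$, by (23), (28), and (29).
- Replacing $u^C(h_t)$ by $u^C(h)$ costs $o_P(1)$, by (28).
- The oscillation of $\tilde U$ over intervals of length $p^{-1/2}$ is $o_P(1)$, by (23) and a fourth-moment bound on its martingale part.

There remain the linear damping term and the drift $p^{-1/2}U_tU_t^\top u^C(h)\Sigma^{-1}$ removed by the projection. With $\varepsilon(h)=\|U_{t(h)}-\tilde U(h)\|$,
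$$\|U_{t(h)}^\top u^C(h)\|\le\|\tilde U(h)^\top u^C(h)\|+\varepsilon(h)\|u(h)\|.$$
By (25), uniformly for $h\le h_\tau$,
$$\varepsilon(h)\le o_P(1)+O(1)\int_\alpha^h\big(1+p^{-1/2}\|u(h')\|\big)\varepsilon(h')\,dh'.$$
Grönwall's inequality and (23) give $\varepsilon(h_\tau)=o_P(1)$. Together with (26) and (29), this shows that w.h.p.
$$\|\bar X_T-\hat U\Sigma_\star\hat V^\top\|=O(\alpha^c).$$
The matrix $\hat U\Sigma_\star\hat V^\top$ lies in $\mathcal A$, so $\bar X_T\in\mathcal A^\delta$ for small $\alpha$. Assumption 2 follows from (29).

**Step 6: Realization by ZO-RGD.** We have $s_t=\langle w_t,Z_t\rangle/(\sqrt p\,\|w_t\|^2)$, with $U_t^\top w_t^C=0$ and $V_t^\top w_t^B=0$. So $s_t=\langle g_t,\widehat Z_t\rangle$ for an $\mathcal F_t$-measurable tangent matrix $g_t$, taken to be zero after the rule stops. Choose the minibatch loss
$$F_t(X)=-\frac{\|\widehat Z_t\|^2}{\eta\,mn}\langle g_t,X\rangle .$$
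Its finite difference along $\sqrt{mn}\,\widehat Z_t/\|\widehat Z_t\|$ is exact at every query radius, and (2) returns our $s_t$. Given $\mathcal F_t$, the length $\|\widehat Z_t\|$ is independent of the search direction $\widehat Z_t/\|\widehat Z_t\|$. Hence so is $F_t$. ∎
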